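# One sweep per multiplier update suffices for a manifold augmented Lagrangian method with a slowly growing penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(X)+g(\mathcal AX)$ over a compact submanifold of a Euclidean space, where $f$ has a Lipschitz gradient and $g$ is convex and Lipschitz. Deng and Peng proved that the cluster points of their manifold inexact augmented Lagrangian method are KKT points if the subproblems are solved to tolerances that tend to zero. They recorded as open the convergence of two splitting methods, MADMM and SOC, which make only one sweep over the primal variables. We prove that one sweep suffices, provided that the penalty is raised additively by a new adaptive test and that $\mathcal A$ is injective or a proximal term is added. The KKT residual then tends to zero along the whole sequence. The manifold step may be a single Riemannian gradient step. The multiplier step is the classical one, $g$ is not smoothed, and no nondegeneracy condition is assumed. With a constant penalty $\rho$, the asymptotic root-mean-square residual is $O(\rho^{-1/2})$. On one semialgebraic problem this order is attained for every large $\rho$, from a starting point that depends on $\rho$, and no cluster point is a KKT point.

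*Keywords:* nonsmooth optimization; Riemannian submanifold; augmented Lagrangian method; alternating direction method of multipliers.

## 1. Introduction

Sparse principal component analysis (SPCA), the compressed modes (CMs) problem and many related models combine a manifold constraint with a nonsmooth regularizer. They have the form

$$\min_{X\in\mathcal M}\ F(X):=f(X)+g(\mathcal AX),\tag{1.1}$$

where $\mathcal M$ is a compact submanifold of a Euclidean space $\mathbb E$, $f$ has a Lipschitz gradient, $\mathcal A:\mathbb E\to\mathbb R^m$ is linear and $g$ is convex and Lipschitz. The splitting $Y=\mathcal AX$ gives the augmented Lagrangian

$$\mathcal L_\rho(X,Y;Z)=f(X)+g(Y)-\langle Z,\mathcal AX-Y\rangle+\frac\rho2\|\mathcal AX-Y\|^2 .$$

The manifold inexact augmented Lagrangian method (MIALM) of Deng & Peng (2023) minimizes $\mathcal L_{\rho_k}$ jointly in $(X,Y)$, up to a gradient tolerance $\epsilon_k\to0$, before each multiplier update. Their Theorem 5.4 states that the iterates are bounded and that all cluster points are KKT points. Stationarity of the limit is read off from $\epsilon_k\to0$, so the theorem says nothing when the work per multiplier update is fixed. Their Remark 4.4 identifies the joint minimization as the reason why MIALM converges, while the question stays open for the manifold alternating direction method of multipliers (MADMM).

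We show that the joint minimization and the tolerances can be dispensed with, once the geometric increase of the penalty is replaced by a slow one. Throughout, $\mathcal A$ is injective or the $X$-step carries a proximal term. Our contributions are as follows.

1. With one $X$-step, one $Y$-step and one classical multiplier step per iteration, the KKT residual tends to zero. Hence every primal–dual cluster point is a KKT triple (Theorem 5.6). This holds for an adaptive penalty rule. It also holds for nondecreasing penalties with bounded increments if $\sum\rho_k^{-2}<\infty$, or if the data are semialgebraic and $\rho_k\to\infty$. With such penalties, the result covers MADMM for injective $\mathcal A$, and the splitting of orthogonality constraints (SOC) method for a large enough initial penalty.

2. The adaptive rule changes the penalty only finitely often if the cluster points are nondegenerate. The best residual after $n$ iterations is then $o(n^{-1/2})$ (Theorem 5.8). For semialgebraic data and $\rho_k=\rho_0+\sigma k^\nu$ with $2/3<\nu\le1$, the primal sequence converges, without nondegeneracy (Theorem 5.9).

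3. For a constant penalty, the mean of the first $n$ squared residuals is $O(\rho/n+1/\rho)$. The term $1/\rho$ is sharp. On a single problem, MADMM and the SOC iteration have, for every large $\rho$, an orbit with no KKT cluster point (Theorem 6.2). The manifold in this example is not a Stiefel manifold.

**Notations:** $P_X$ is the orthogonal projection onto the tangent space $T_X\mathcal M$, and $\operatorname{grad}\varphi(X)=P_X\nabla\varphi(X)$. Norms are Euclidean or operator norms, and $\|u\|_{\mathcal S}^2=\langle u,\mathcal Su\rangle$ for a positive semidefinite operator $\mathcal S$. The limiting subdifferential is denoted by $\partial$.

**Organization:** Section 2 reviews related work and Section 3 collects preliminaries. Section 4 states the method and treats its subproblem. Section 5 contains the convergence analysis. Section 6 applies it to MADMM and SOC and gives the counterexample. Section 7 concludes.

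## 2. Related works

### 2.1 Operator-splitting methods

MADMM (Kovnatsky *et al.*, 2016) minimizes $\mathcal L_\rho$ over $X\in\mathcal M$, then over $Y$, and then sets $Z\leftarrow Z-\rho(\mathcal AX-Y)$. SOC (Lai & Osher, 2014) was designed for $\mathcal A=\mathcal I$ and the Stiefel manifold. It applies the same steps to

$$\min\ f(Y_1)+g(Y_2)\quad\text{s.t.}\quad X=Y_1,\ X=Y_2,\ X\in\mathcal M .\tag{2.1}$$

The difficulty is that a multiplier step increases $\mathcal L_\rho$ by $\|Z^{k+1}-Z^k\|^2/\rho$. Some analyses of nonconvex splitting assume that the multiplier increments are square summable (Xu *et al.*, 2012). Others bound them by primal increments with the help of a smooth unconstrained block (Wang *et al.*, 2019; Zhang *et al.*, 2020). Neither approach proves convergence of MADMM or SOC for (1.1).

Later work therefore changes the iteration. Li *et al.* (2025) smooth $g$ and reach an $\epsilon$-KKT point in $O(\epsilon^{-4})$ iterations. Yuan (2025) combines smoothing with polynomially growing penalties, and Deng *et al.* (2025b) combine such penalties with damped multiplier steps. Both obtain $O(\epsilon^{-3})$.

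The closest work is that of Si *et al.* (2026). For $\mathcal A=\mathcal I$ they analyse an unsmoothed Riemannian ADMM with a finite penalty. They prove stationarity of cluster points and an $O(\epsilon^{-2})$ bound under a global *normal compatibility* condition:

$$\|(\mathcal I-P_X)(\zeta-\zeta')\|\le L_N\|Y-Y'\|+\kappa_N\|X-Y\|\,\|\zeta-\zeta'\|\tag{2.2}$$

for all $X\in\mathcal M$, $\zeta\in\partial g(Y)$ and $\zeta'\in\partial g(Y')$. This condition fails for SPCA and CMs with two or more columns (Section 6.1). Theorem 5.6 needs no such condition, and Theorem 5.8 obtains a finite penalty under a weaker, local one.

### 2.2 ALM for manifold optimization

Deng *et al.* (2025a) and Xu *et al.* (2025) prove $O(\epsilon^{-3})$ oracle bounds for manifold augmented Lagrangian methods whose inner loops run to prescribed tolerances. Liu *et al.* (2026) analyse a fixed-penalty linearized method with classical multiplier steps for smooth equality constraints, again by bounding multiplier increments by primal ones. Our aim is convergence of the unmodified sweep in the degenerate case. The worst-case bound that we obtain there, $O(\epsilon^{-4})$, does not improve on $O(\epsilon^{-3})$.

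Several ingredients have earlier counterparts.

- For convex robust PCA, Lin *et al.* (2010) showed that one sweep suffices for nondecreasing penalties with $\sum1/\rho_k=\infty$.
- Lemma 5.2 is a perturbed form of the monotonicity of successive ADMM differences in the convex case (He & Yuan, 2015).
- Conditions (4.2) and the proof of Theorem 5.9 follow the pattern of Attouch *et al.* (2013). For such arguments with vanishing smoothing or growing penalties, see Tao (2026) and Xu *et al.* (2026).
- Bauschke & Noll (2014) gave a nonconvergent Douglas–Rachford orbit for a nonconvex feasibility problem.

The step that we believe to be new is (5.10). It uses summation by parts to bound the multiplier increments by *second* differences of the iterates, and it requires only bounded multipliers.

## 3. Preliminaries for Riemannian optimization

**Lemma 3.1** (Federer, 1959; Boumal *et al.*, 2019). Let $\mathcal M$ be a compact smooth embedded submanifold with a smooth retraction $\mathcal R:T\mathcal M\to\mathcal M$. There are $C_{\mathcal M},\alpha,\beta>0$ such that, for $X,X'\in\mathcal M$ and $U\in T_X\mathcal M$,

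$$\|(\mathcal I-P_X)(X'-X)\|\le C_{\mathcal M}\|X'-X\|^2,\qquad\|P_{X'}-P_X\|\le C_{\mathcal M}\|X'-X\|,$$

$$\|\mathcal R_X(U)-X\|\le\alpha\|U\|,\qquad\|\mathcal R_X(U)-X-U\|\le\beta\|U\|^2 .$$

In particular, every $N\in\mathbb E$ satisfies

$$|\langle N,X'-X\rangle|\le\|P_XN\|\,\|X'-X\|+C_{\mathcal M}\|N\|\,\|X'-X\|^2.\tag{3.1}$$

**Definition 3.2.** A function $g:\mathbb R^m\to\mathbb R$ is *$\kappa$-weakly convex*, $\kappa\ge0$, if $g+\frac\kappa2\|\cdot\|^2$ is convex.

Such a function is locally Lipschitz. Its subdifferential has nonempty values, is locally bounded, has a closed graph and satisfies

$$\langle\zeta-\zeta',Y-Y'\rangle\ge-\kappa\|Y-Y'\|^2\qquad(\zeta\in\partial g(Y),\ \zeta'\in\partial g(Y')).\tag{3.2}$$

**Lemma 3.3** (Bolte *et al.*, 2007, 2014). Let $\varphi$ be proper, lower semicontinuous and semialgebraic.

(i) $\varphi$ takes finitely many values on $\{x:0\in\partial\varphi(x)\}$.

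(ii) If $\varphi\equiv c$ on a compact set $\Omega\subset\operatorname{dom}\partial\varphi$, then there are $\theta\in[1/2,1)$ and $K,\delta>0$ such that $(\varphi(x)-c)^\theta\le K\operatorname{dist}(0,\partial\varphi(x))$ whenever $\operatorname{dist}(x,\Omega)<\delta$ and $c<\varphi(x)<c+\delta$.

## 4. The one-sweep MIALM

### 4.1 The proposed method

We allow $g$ to be weakly convex and not globally Lipschitz, because SOC requires this generality. The following is assumed in Sections 4 and 5.

**Assumption 4.1.**

A: $\mathcal M$ is a compact smooth embedded submanifold of $\mathbb E$.

B: $f:\mathbb E\to\mathbb R$ is continuously differentiable, $\nabla f$ is $L_f$-Lipschitz on the convex hull of $\mathcal M$, and $g:\mathbb R^m\to\mathbb R$ is $\kappa$-weakly convex.

C: The proximal weight $\mathcal S$ is self-adjoint and positive semidefinite, and $\mathcal A^*\mathcal A+\mathcal S$ is positive definite.

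D: The initial penalty satisfies $\rho_0\ge\max\{1,4\kappa\}$. If $g$ is not Lipschitz, then also $\rho_0\ge\max\{2\Gamma,\|Z^0\|\}$, where $Z^0$ is the initial multiplier and
$$\Gamma=\sup\{\|\zeta\|:\zeta\in\partial g(V),\ \operatorname{dist}(V,\mathcal A\mathcal M)\le1\}.$$

**Remark 4.2.** In the setting of Deng & Peng (2023), $g$ is convex and Lipschitz, so D reduces to $\rho_0\ge1$. Condition C can be met for every $\mathcal A$, and $\mathcal S=0$ is allowed when $\mathcal A$ is injective.

We call $(X,Y,Z)$, with $X\in\mathcal M$, a *KKT triple* if

$$P_X(\nabla f(X)-\mathcal A^*Z)=0,\qquad-Z\in\partial g(Y),\qquad\mathcal AX=Y.\tag{4.1}$$

In that case $X$ is a *KKT point* and $F(X)$ is a *KKT value*.

**Algorithm 1** (One-sweep MIALM)

*Input:* $X^0\in\mathcal M$, $Y^0$, $Z^0$, $\rho_0$, $\mathcal S$, $\vartheta\ge0$ and $\sigma>0$. For $k=0,1,\dots$:

1. Let $Q_k(X)=\mathcal L_{\rho_k}(X,Y^k;Z^k)+\frac{\rho_k}2\|X-X^k\|_{\mathcal S}^2$. Find $X^{k+1}\in\mathcal M$ with
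$$Q_k(X^{k+1})\le Q_k(X^k),\qquad\|\operatorname{grad}Q_k(X^{k+1})\|\le\vartheta\|X^{k+1}-X^k\|.\tag{4.2}$$
2. Set $Y^{k+1}=\operatorname{prox}_{g/\rho_k}(\mathcal AX^{k+1}-Z^k/\rho_k)$.
3. Set $Z^{k+1}=Z^k-\rho_k(\mathcal AX^{k+1}-Y^{k+1})$.
4. Choose $\rho_{k+1}\in[\rho_k,\rho_k+\sigma]$.

Our *adaptive rule* for step 4 fixes $\tau\in(1/2,1)$ and sets

$$\rho_{k+1}=\begin{cases}\rho_k,&\text{if }B_k:=\sum_{j=0}^k\|Z^{j+1}-Z^j\|^2\le\rho_k^\tau,\\ \rho_k+\sigma,&\text{otherwise.}\end{cases}\tag{4.3}$$

Steps 2 and 3 give $-Z^k\in\partial g(Y^k)$ for $k\ge1$. The violation of (4.1) is therefore measured by the *KKT residual*

$$r_k=\|P_{X^k}(\nabla f(X^k)-\mathcal A^*Z^k)\|+\|\mathcal AX^k-Y^k\|.$$

**Remark 4.3.** Step 4 guarantees $\sum1/\rho_k=\infty$ and $\rho_{k+1}\le(1+\sigma)\rho_k$. Some restriction on growth is needed. The primal steps have length $O(1/\rho_k)$ by Lemma 5.1, so a large and geometrically growing penalty would keep the iterates near $X^0$.

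Below, $C$ and the constants in $O(\cdot)$ depend only on the problem data, on the retraction, on $\mathcal S,\vartheta,\sigma,\tau$, and on an upper bound for $\|Z^0\|+\rho_0\|\mathcal AX^0-Y^0\|$. They depend neither on the iteration index nor on the penalty sequence.

**Lemma 4.4.** However the points $X^k\in\mathcal M$ are chosen, steps 2–4 give $\|Z^k\|+\rho_k\|\mathcal AX^k-Y^k\|\le C$ for all $k$, with $C$ independent of $\vartheta$.

*Proof.* If $g$ is Lipschitz, then $-Z^k\in\partial g(Y^k)$ is bounded. Otherwise, suppose that $\|Z^k\|\le\rho_0$, as holds for $k=0$. The point $V=\mathcal AX^{k+1}-Z^k/\rho_k$ lies within distance $1$ of $\mathcal A\mathcal M$, and $-Z^{k+1}=\rho_k(V-Y^{k+1})$. Applying (3.2) at $V$ and $Y^{k+1}$ gives $(\rho_k-\kappa)\|V-Y^{k+1}\|\le\Gamma$. Hence $\|Z^{k+1}\|\le2\Gamma\le\rho_0$, and the multipliers are bounded by induction. Finally,
$$\rho_k\|\mathcal AX^k-Y^k\|\le(1+\sigma)\|Z^k-Z^{k-1}\|\qquad(k\ge1).\qquad\square$$

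No safeguarding projection of the multipliers is therefore needed.

### 4.2 Riemannian optimization subproblem

A global minimizer of $Q_k$ on $\mathcal M$ satisfies (4.2) with $\vartheta=0$. A single Riemannian gradient step also satisfies (4.2), for every linear $\mathcal A$.

**Lemma 4.5.** Let $\eta>0$, $\eta\ge\|\mathcal A\|^2$ and $\mathcal S=\eta\mathcal I-\mathcal A^*\mathcal A$. For every sufficiently large constant $\ell$ there is $\vartheta$ such that

$$X^{k+1}=\mathcal R_{X^k}(U),\qquad U=-\frac{\operatorname{grad}_X\mathcal L_{\rho_k}(X^k,Y^k;Z^k)}{\eta\rho_k+\ell},$$

satisfies (4.2) for all $k$.

*Proof.* By Lemma 4.4, $G=\nabla Q_k(X^k)$ is bounded independently of $\ell$. We have $P_{X^k}G=-(\eta\rho_k+\ell)U$, so $(\eta\rho_k+\ell)\|U\|\le C$. Put $\Delta=X^{k+1}-X^k$. Lemma 3.1 gives $\rho_k\|\Delta-U\|\le C\|U\|$, and $\|U\|\le2\|\Delta\|$ when $\ell$ is large.

The function $Q_k-f$ is quadratic with Hessian $\eta\rho_k\mathcal I$. Thus, for large $\ell$,

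$$Q_k(X^{k+1})-Q_k(X^k)\le\langle G,\Delta\rangle+\frac{\eta\rho_k+L_f}2\|\Delta\|^2\le\Big(-\frac{\eta\rho_k}2-\ell+C\Big)\|U\|^2\le0 .$$

Moreover, $\nabla Q_k(X^{k+1})=G+\eta\rho_kU+O(\|U\|)$. This vector is bounded, and its image under $P_{X^k}$ is $-\ell U+O(\|U\|)$. Replacing $P_{X^k}$ by $P_{X^{k+1}}$ changes the image by $O(\|\Delta\|)$. This proves the second inequality in (4.2). $\square$

## 5. Convergence analysis

We work with the scaled increments

$$u_k=\rho_k(X^{k+1}-X^k),\quad p_k=\rho_k(Y^{k+1}-Y^k),\quad b_k=Z^k-Z^{k+1},\quad v_k=p_k+b_k,$$

and with

$$E_k=\|v_k\|^2+\|u_k\|_{\mathcal S}^2,\qquad a_k=\frac{E_k}{\rho_k},\qquad D_k=\big(\|v_k-v_{k-1}\|^2+\|u_k-u_{k-1}\|_{\mathcal S}^2\big)^{1/2}.$$

Write $\mathcal L_k=\mathcal L_{\rho_k}(X^k,Y^k;Z^k)$. Since $b_k=\rho_k(\mathcal AX^{k+1}-Y^{k+1})$, we have $v_k=\rho_k(\mathcal AX^{k+1}-Y^k)$. Consequently,

$$\mathcal Au_k=v_k-\frac{\rho_k}{\rho_{k-1}}b_{k-1}\qquad(k\ge1),\tag{5.1}$$

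$$N_k:=\nabla Q_k(X^{k+1})=\nabla f(X^{k+1})-\mathcal A^*Z^{k+1}+\mathcal A^*p_k+\mathcal Su_k.\tag{5.2}$$

**Lemma 5.1.** The quantities $Y^k,u_k,p_k,b_k,N_k,r_k$ are bounded by $C$, and $\mathcal L_k=F(X^k)+O(1/\rho_k)$. Moreover,

$$\langle p_k,b_k\rangle\ge-\frac\kappa{\rho_k}\|p_k\|^2,\qquad\|p_k\|^2+\|b_k\|^2\le2E_k\qquad(k\ge1),\tag{5.3}$$

$$\|u_k\|^2\le C(E_k+E_{k-1}),\qquad r_{k+1}\le C\Big(\sqrt{E_k}+\frac{\|u_k\|}{\rho_k}\Big)\qquad(k\ge2).\tag{5.4}$$

*Proof.* Let $\Delta=X^{k+1}-X^k$. The first inequality in (4.2) reads

$$\frac{\rho_k}2\langle\Delta,(\mathcal A^*\mathcal A+\mathcal S)\Delta\rangle\le f(X^k)-f(X^{k+1})+\langle Z^k-\rho_k(\mathcal AX^k-Y^k),\mathcal A\Delta\rangle .$$

The right-hand side is at most $C\|\Delta\|$ by Lemma 4.4, so $\|u_k\|\le C$. The other bounds follow from Lemma 4.4, the identity $v_k=\mathcal Au_k+\rho_k(\mathcal AX^k-Y^k)$ and the local Lipschitz continuity of $g$.

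The first part of (5.3) is (3.2). Since $\rho_k\ge4\kappa$, it yields $\|v_k\|^2\ge\frac12\|p_k\|^2+\|b_k\|^2$, which gives the second part. By (5.1) and (5.3),
$$\|\mathcal Au_k\|^2+\|u_k\|_{\mathcal S}^2\le C(E_k+E_{k-1}),$$
and Assumption 4.1C gives the bound on $u_k$. The bound on $r_{k+1}$ follows from (5.2), (4.2) and $\mathcal AX^{k+1}-Y^{k+1}=b_k/\rho_k$. $\square$

The next lemma shows that $E_k$ is almost nonincreasing, and that its decrease pays for the second differences $D_k$.

**Lemma 5.2.** There is a constant $C_1>0$ such that $H_k=E_{k-1}+C_1(2a_{k-1}+a_{k-2})$ satisfies

$$H_{k+1}+D_k^2\le H_k+3C_1a_k\qquad(k\ge3).\tag{5.5}$$

*Proof.* By (5.2),

$$N_k-N_{k-1}=\nabla f(X^{k+1})-\nabla f(X^k)+\mathcal A^*(v_k-p_{k-1})+\mathcal S(u_k-u_{k-1}).\tag{5.6}$$

Apply (3.1) to $N_k$ with $(X,X')=(X^{k+1},X^k)$, and to $N_{k-1}$ with $(X,X')=(X^k,X^{k+1})$. Both vectors are bounded, and (4.2) controls their tangential parts. Hence
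$$|\langle N_k-N_{k-1},u_k\rangle|\le\frac C{\rho_k}\big(\|u_k\|^2+\|u_{k-1}\|^2\big).$$

Put $s_k=a_k+a_{k-1}+a_{k-2}$. Using (5.6), (5.4), the Lipschitz continuity of $\nabla f$ and the monotonicity of $\rho_k$, we obtain

$$\langle v_k-p_{k-1},\mathcal Au_k\rangle+\langle\mathcal S(u_k-u_{k-1}),u_k\rangle\le Cs_k.\tag{5.7}$$

We have $0\le\rho_k/\rho_{k-1}-1\le C/\rho_k$. By (5.1) and (5.3), we may therefore replace $\mathcal Au_k$ by $v_k-b_{k-1}$ in (5.7), after enlarging $C$. Next,

$$\langle v_k-p_{k-1},v_k-b_{k-1}\rangle=\langle v_k,v_k-v_{k-1}\rangle+\langle p_{k-1},b_{k-1}\rangle\ge\langle v_k,v_k-v_{k-1}\rangle-2\kappa a_{k-1}.$$

Apply the identity $2\langle x,x-y\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2$ for the norm and for the seminorm $\|\cdot\|_{\mathcal S}$. It gives $E_k-E_{k-1}+D_k^2\le C_1s_k$ for some $C_1>0$, which is (5.5). $\square$

Since $0\le H_k\le C$, summation gives

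$$\sum_{k=l}^nD_k^2\le C\Big(1+\sum_{k=l}^na_k\Big)\qquad(3\le l\le n).\tag{5.8}$$

**Lemma 5.3.** Let $C_2=\frac54+\frac\sigma2$ and $V_k=\langle Z^k,v_{k-1}\rangle$. For $k\ge1$ we have $|V_k|\le C$ and

$$\mathcal L_{k+1}\le\mathcal L_k-\frac{a_k}8+C_2\frac{\|b_k\|^2}{\rho_k},\tag{5.9}$$

$$\|b_k\|^2\le V_k-V_{k+1}+C(D_k+a_k).\tag{5.10}$$

*Proof.* The bound on $V_k$ follows from Lemmas 4.4 and 5.1. The four steps of Algorithm 1 change the augmented Lagrangian as follows.

- Step 1 lowers it by at least $\|u_k\|_{\mathcal S}^2/(2\rho_k)$.
- Step 2 minimizes a $(\rho_k-\kappa)$-strongly convex function, so it lowers it by at least $\|p_k\|^2/(4\rho_k)$.
- Step 3 raises it by $\|b_k\|^2/\rho_k$.
- Step 4 raises it by at most $\sigma\|b_k\|^2/(2\rho_k^2)$.

Together with $E_k\le2\|p_k\|^2+2\|b_k\|^2+\|u_k\|_{\mathcal S}^2$ and $\rho_k\ge1$, these estimates give (5.9).

By (5.3), $\|b_k\|^2=\langle b_k,v_k\rangle-\langle b_k,p_k\rangle\le\langle b_k,v_k\rangle+2\kappa a_k$. Furthermore,

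$$\langle b_k,v_k\rangle=\langle Z^k-Z^{k+1},v_k\rangle=V_k-V_{k+1}+\langle Z^k,v_k-v_{k-1}\rangle .$$

The last term is at most $CD_k$ by Lemma 4.4, which proves (5.10). $\square$

These inequalities combine into a potential function with an error of order $\rho_k^{-2}$, whereas the error in (5.9) has order $\rho_k^{-1}$.

**Lemma 5.4.** Let $\gamma=1/(48C_1)$ and $\Phi_k=\mathcal L_k+C_2V_k/\rho_k+\gamma H_k$. For $k\ge3$ we have $|\Phi_k|\le C$ and

$$\Phi_{k+1}\le\Phi_k-\frac{a_k}{16}+\frac C{\rho_k^2},\qquad\Phi_{k+1}=F(X^{k+1})+\gamma E_k+O(1/\rho_k).\tag{5.11}$$

*Proof.* Insert (5.10) into (5.9) and add $\gamma$ times (5.5). Since $a_k\le C/\rho_k$ and $0\le1/\rho_k-1/\rho_{k+1}\le\sigma/\rho_k^2$, this gives

$$\Phi_{k+1}-\Phi_k\le-\frac{a_k}{16}-\gamma D_k^2+\frac{CD_k}{\rho_k}+\frac C{\rho_k^2}.$$

Maximizing the right-hand side over $D_k$ proves the inequality in (5.11). The other assertions follow from Lemma 5.1. $\square$

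**Lemma 5.5.** Under the adaptive rule (4.3), $\sum_ka_k\le C$, and $\rho_n\le\rho_0+Cn^{1/(2\tau)}$ for $n\ge1$.

*Proof.* By (5.10), the Cauchy–Schwarz inequality and (5.8),

$$B_n-B_{l-1}\le C\Big[(n-l+1)\Big(1+\sum_{k=l}^na_k\Big)\Big]^{1/2}+C\sum_{k=l}^na_k\qquad(3\le l\le n).\tag{5.12}$$

We claim that $1+B_n\le C\rho_n^\tau$ for all $n$. This is clear if $n<3$ or $B_n\le\rho_n^\tau$. Otherwise, let $l\ge3$ be the smallest index such that $B_k>\rho_k^\tau$ for all $k\in[l,n]$. Then $B_{l-1}\le\rho_n^\tau+C$, and $\rho_k=\rho_l+\sigma(k-l)$ on $[l,n]$. Therefore

$$n-l+1\le C\rho_n,\qquad\sum_{k=l}^na_k\le C\sum_{k=l}^n\frac1{\rho_k}\le C(1+\log\rho_n).$$

Since $\tau>1/2$, (5.12) gives $B_n-B_{l-1}\le C\rho_n^\tau$, which proves the claim.

Set $B_{-1}=0$. The claim and $\tau<1$ yield

$$\sum_k\frac{\|b_k\|^2}{\rho_k}\le C\sum_k\frac{B_k-B_{k-1}}{(1+B_k)^{1/\tau}}\le C\int_0^\infty\frac{dt}{(1+t)^{1/\tau}}\le C.$$

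Since $\mathcal L_k$ is bounded, (5.9) gives $\sum a_k\le C$. Then (5.12) gives $B_n\le C\sqrt n$. If $\rho_n>\rho_0$ and the last increase occurred at iteration $k<n$, then $\rho_n=\rho_k+\sigma<B_k^{1/\tau}+\sigma$. This proves the bound on $\rho_n$. $\square$

We can now prove the main theorem.

**Theorem 5.6.** Suppose that Assumption 4.1 holds. The sequence $(X^k,Y^k,Z^k)$ generated by Algorithm 1 is bounded, and

$$\sum_{k=1}^n\frac{r_k^2}{\rho_k}\le C\Big(1+\sum_{k=1}^n\frac1{\rho_k^2}\Big)\qquad(n\ge1).\tag{5.13}$$

Moreover, $r_k\to0$ and every cluster point is a KKT triple in each of the following cases:

(a) the penalty is updated by the adaptive rule (4.3);

(b) $\sum_k\rho_k^{-2}<\infty$;

(c) $\rho_k\to\infty$ and the set of KKT values has empty interior. The latter holds if $\mathcal M$, $f$ and $g$ are semialgebraic.

*Proof.* Boundedness was shown in Lemmas 4.4 and 5.1. By (5.4),

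$$\sum_{k=1}^n\frac{r_k^2}{\rho_k}\le C\Big(1+\sum_{k=3}^na_k\Big),\tag{5.14}$$

and summing (5.11) proves (5.13). By (5.4) and the closedness of the graph of $\partial g$, it remains to show that $E_k\to0$.

*Cases (a) and (b).* Here $\sum a_k<\infty$, by Lemma 5.5 and by (5.11), respectively. Then $H_k$ converges by (5.5). Since $H_{k+1}-E_k\to0$, the sequence $E_k$ converges too. Its limit is zero, because $\sum E_k/\rho_k<\infty$ and $\sum1/\rho_k=\infty$.

*Case (c).* We first show that $\Phi_k$ converges. If it does not, take any $c$ strictly between $\liminf\Phi_k$ and $\limsup\Phi_k$. There are infinitely many $k$ with $\Phi_k\le c<\Phi_{k+1}$. Along these indices, (5.11) gives $E_k\le C/\rho_k\to0$ and $\Phi_{k+1}\to c$. It follows from (5.4) and (5.11) that $r_{k+1}\to0$ and $F(X^{k+1})\to c$ along the same indices. Passing to a convergent subsequence shows that $c$ is a KKT value. The KKT values would thus contain an open interval, a contradiction.

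For large $n$, let $l\le n$ be the largest index with $\sum_{k=l}^n1/\rho_k\ge1$. This sum is at most $2$, and $l\to\infty$ as $n\to\infty$. By (5.11),

$$\delta_n:=\sum_{k=l}^na_k\le16(\Phi_l-\Phi_{n+1})+\frac C{\rho_l}\longrightarrow0.$$

Some $j\in[l,n]$ has $E_j\le\delta_n$. By (5.5),

$$E_n\le H_{n+1}\le H_{j+1}+3C_1\delta_n\le(1+3C_1)\delta_n+\frac C{\rho_l}\longrightarrow0 .$$

Finally, at a KKT point, $0$ is a Fréchet subgradient of the sum of $F$ and the indicator function of $\mathcal M$. For semialgebraic data, Lemma 3.3(i) therefore shows that there are finitely many KKT values. $\square$

For a constant penalty $\rho$, (5.13) becomes

$$\frac1n\sum_{k=1}^nr_k^2\le C\Big(\frac\rho n+\frac1\rho\Big).\tag{5.15}$$

With $Y^0=\mathcal AX^0$ and $\rho$ of order $\epsilon^{-2}$, a residual below $\epsilon$ is thus reached in $O(\epsilon^{-4})$ iterations. The adaptive rule nearly attains this order when $\tau$ is close to $1$. It does better under the following local condition, without having to detect it.

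**Definition 5.7.** A KKT triple $(X^*,Y^*,Z^*)$ is *nondegenerate* if there is $K$ such that

$$\|\zeta-\zeta'\|\le K\big(\|P_{X^*}\mathcal A^*(\zeta-\zeta')\|+\|Y-Y'\|\big)$$

for all $(Y,\zeta)$ and $(Y',\zeta')$ in the graph of $\partial g$ near $(Y^*,-Z^*)$.

For $\mathcal A=\mathcal I$, condition (2.2) makes every KKT triple nondegenerate. To see this, take $X=X^*$ in (2.2) and restrict $Y$ so that $\kappa_N\|X^*-Y\|\le1/2$.

**Theorem 5.8.** Under Assumption 4.1 and the adaptive rule (4.3),

$$\frac1n\sum_{k=1}^nr_k^2\le C\,\frac{\rho_0+n^{1/(2\tau)}}n .$$

If every cluster point is nondegenerate, then $\rho_k$ is eventually constant, $\sum r_k^2<\infty$, and $\min_{1\le k\le n}r_k=o(n^{-1/2})$.

*Proof.* The first bound follows from (5.14) and Lemma 5.5.

Suppose that all cluster points are nondegenerate. We claim that, for some $K'$ and all large $k$,

$$\|b_k\|\le K'\big(\|P_{X^{k+1}}\mathcal A^*b_k\|+\|p_k\|/\rho_k\big).\tag{5.16}$$

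Otherwise there is a subsequence along which $b_k\ne0$, the bracket is $o(\|b_k\|)$, and $(X^{k+1},Y^{k+1},Z^{k+1})$ converges to some $(X^*,Y^*,Z^*)$. Since $E_k\to0$, the pair $(Y^k,Z^k)$ tends to $(Y^*,Z^*)$ along it. Definition 5.7 and $P_{X^{k+1}}\to P_{X^*}$ then give $\|b_k\|=o(\|b_k\|)$, a contradiction.

Now write (5.6) at index $k+1$, use $v_{k+1}-p_k=b_k+v_{k+1}-v_k$, and apply $P_{X^{k+1}}$. By (4.2) and Lemma 3.1,

$$\|P_{X^{k+1}}\mathcal A^*b_k\|\le C\Big(D_{k+1}+\frac{\|u_k\|}{\rho_k}+\frac{\|u_{k+1}\|}{\rho_{k+1}}\Big).$$

By (5.3), (5.4), (5.8) and $\sum a_k<\infty$, the right-hand side of (5.16) is square summable. Thus $B_k$ is bounded, and (4.3) increases the penalty only finitely often. Then (5.14) gives $\sum r_k^2<\infty$. The last assertion follows by summing over $n/2\le k\le n$. $\square$

**Theorem 5.9.** Suppose that Assumption 4.1 holds, that $\mathcal M,f,g$ are semialgebraic, and that $\rho_k=\rho_0+\sigma k^\nu$ with $2/3<\nu\le1$. Then
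$$\sum_k\big(\|X^{k+1}-X^k\|+\|Y^{k+1}-Y^k\|\big)<\infty,$$
and $X^k$ converges to a KKT point.

*Proof.* In this proof the constants may depend on the sequence. Case (b) of Theorem 5.6 applies, and $E_k\to0$. By (5.11), $\Phi_k$ and $F(X^k)$ have a common limit $c$.

Let $\varphi(X,Y,Z)=f(X)+g(Y)-\langle Z,\mathcal AX-Y\rangle$ for $X\in\mathcal M$, and $\varphi=+\infty$ otherwise. This function equals $c$ on the compact set of cluster points. At the $k$th iterate it has the value $F(X^k)+O(1/\rho_k)$ and a subgradient of norm at most $r_k$. Lemma 3.3(ii), (5.4) and (5.11) give

$$\Phi_{k+1}-c\le C\big(E_k^{1/(2\theta)}+1/\rho_k\big)$$

for large $k$. Put $T_k=\sum_{j\ge k}a_j$. Summing (5.11) from $k+1$, adding $a_k$ and using $1/\rho_k\le Ck^{1-2\nu}$, we get

$$T_k\le C\big(E_k^{1/(2\theta)}+k^{1-2\nu}\big).$$

Choose $s$ with $1-\nu<s<2\nu-1$. The terms $\sqrt{E_k}/\rho_k$ for which $\sqrt{E_k}\le k^{-s}$ have a finite sum, since $s+\nu>1$. For the other large $k$, the last display gives $T_k^{\theta'}\le C\sqrt{E_k}$ with $\theta'=\max\{\theta,s/(2\nu-1)\}<1$. Hence

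$$\frac{\sqrt{E_k}}{\rho_k}=\frac{T_k-T_{k+1}}{\sqrt{E_k}}\le C\int_{T_{k+1}}^{T_k}t^{-\theta'}dt,$$

and these terms also have a finite sum. The result now follows from (5.3), (5.4) and Theorem 5.6. $\square$

## 6. Examples

### 6.1 MADMM and SOC, with application to CMs and SPCA

**Corollary 6.1.** Let $\mathcal M$ satisfy Assumption 4.1A, let $\nabla f$ be Lipschitz on $\mathbb E$, and let $g$ be convex and Lipschitz. Let the penalty satisfy step 4 of Algorithm 1 and one of (a), (b), (c) in Theorem 5.6. Then the iterates of each of the following methods are bounded, and all their primal–dual cluster points satisfy the KKT conditions:

(i) MADMM, if $\mathcal A$ is injective and $\rho_0\ge1$;

(ii) SOC, if $\mathcal A=\mathcal I$ and $\rho_0$ is large enough in terms of the data and the initial multipliers.

*Proof.* MADMM is Algorithm 1 with $\mathcal S=0$ and $\vartheta=0$. SOC is MADMM applied to (2.1), that is, to

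$$\tilde f=0,\qquad\tilde{\mathcal A}X=(X,X),\qquad\tilde g(Y_1,Y_2)=f(Y_1)+g(Y_2).$$

Here $\tilde{\mathcal A}$ is injective and $\tilde g$ is finite and weakly convex, so Assumption 4.1 holds for large $\rho_0$. The KKT conditions for these data are
$$X=Y_1=Y_2,\qquad Z_1=-\nabla f(X),\qquad-Z_2\in\partial g(X),\qquad P_X(Z_1+Z_2)=0 .$$
They are equivalent to (4.1) for $(X,Y_2,Z_2)$, together with $Y_1=X$ and $Z_1=-\nabla f(X)$. $\square$

In CMs and SPCA, $\mathcal M$ is a Stiefel manifold, $f$ is quadratic, $\mathcal A=\mathcal I$ and $g=\mu\|\cdot\|_1$ with $\mu>0$. These data are semialgebraic, so all three cases of Corollary 6.1 are available, as is Theorem 5.9.

Near $X^*$, all subgradients of $g$ agree on the support of $X^*$. Hence Definition 5.7 holds whenever no nonzero normal vector $X^*\Lambda$, with $\Lambda$ symmetric, vanishes on that support. In contrast, (2.2) fails as soon as there are two columns. At $X=[e_1,e_2,\dots]$, the nonzero normal vector $\mu[e_2,e_1,0,\dots]$ is a difference of two elements of $\partial g(X)$.

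### 6.2 A problem on which every large constant penalty fails

Write $X=(\xi,\zeta,w,q,t)\in\mathbb C^2\times\mathbb R^3\cong\mathbb R^7$, and let

$$\mathcal M=\Big\{X:\ |\xi|^2+w^2+q^2=1,\ \ \zeta=w\xi,\ \ t=-\tfrac12|\xi|^2-\tfrac18w^4\Big\},$$

$$f(X)=t,\qquad g(X)=2|\zeta|,\qquad\mathcal A=\mathcal I .$$

The set $\mathcal M$ is the graph of a polynomial map over a sphere, so it is a compact smooth submanifold. The function $g$ is convex and Lipschitz.

Consider Algorithm 1 with exact $X$-minimization, $\rho_k\equiv\rho$ and $\mathcal S=s\mathcal I$. The choice $s=0$ is MADMM. The choice $s=1$ is the SOC iteration for (2.1), started with $Y_1^0=X^0$ and $Z_1^0=-\nabla f$. Indeed, $f$ is linear, so $Y_1^k=X^k$ and $Z_1^k=-\nabla f$ for all $k$.

**Theorem 6.2.** There are $\bar\rho,c>0$ with the following property. For every $s\in[0,1]$ and $\rho\ge\bar\rho$, there is a starting point with $\|Z^0\|+\rho\|X^0-Y^0\|\le3$ from which this iteration satisfies $r_k\ge c\rho^{-1/2}$ for all $k$, and no cluster point of $\{X^k\}$ is a KKT point.

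*Proof.* Let $\rho\ge4$, $w=\rho^{-1/2}$ and $h=(1+s)\rho+s$. Choose $\omega\in\mathbb C$ with $|\omega|=1$ such that $d=1-\omega^{-1}$ has $|d|^2=1/h$. Since $2\operatorname{Re}d=|d|^2$ and $1/d=h\bar d$,

$$hd+\frac1d=1,\qquad\operatorname{Re}\Big(\frac1d+sd\Big)=\frac12\Big(1+\frac sh\Big).\tag{6.1}$$

Define

$$\xi_k=\frac{w^2\omega^k}{\sqrt{1+s/h}},\qquad z_k=\frac{\rho w\xi_k}d .$$

Then $|\xi_k|\le w^2$ and $|z_k|^2=(1+s+s/\rho)/(1+s/h)\in[1,3]$.

Let $X^k$ be the point of $\mathcal M$ with coordinates $\xi_k$, $w$ and $q>0$. Its coordinates $w,q,t$ do not depend on $k$. Let $Y^k$ be $X^k$ with its $\zeta$-coordinate replaced by $0$, and let $Z^k=(0,-z_k,0,0,0)$. Then $\|Z^0\|+\rho\|X^0-Y^0\|\le\sqrt3+w\le3$. We check that this sequence is an orbit of the method.

*Steps 2 and 3.* We have $z_{k+1}-z_k=dz_{k+1}=\rho w\xi_{k+1}$, which is step 3. The $\zeta$-coordinate of $X^{k+1}-Z^k/\rho$ is therefore $z_{k+1}/\rho$. Its modulus is below $2/\rho$, so the proximal map sets it to zero and leaves the other coordinates unchanged. This is step 2.

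*Step 1.* The Euclidean gradient of $Q_k$ at $X^{k+1}$ is

$$N=\big(\rho(1+s)d\,\xi_{k+1},\ \lambda,\ 0,\ 0,\ 1\big),\qquad\lambda=\rho w\xi_{k+1}\Big(\frac1d+sd\Big).$$

It is bounded independently of $\rho$ and $s$. Use $(\xi,w)$ as coordinates on the part of $\mathcal M$ where $q>0$. The vector $N$ is normal to $\mathcal M$ at $X^{k+1}$ exactly when

$$\rho(1+s)d\,\xi_{k+1}+w\lambda-\xi_{k+1}=0,\qquad\operatorname{Re}(\bar\lambda\xi_{k+1})-\frac{w^3}2=0 .$$

Since $\rho w^2=1$, these equations follow from the two identities in (6.1). The function $Q_k$ is quadratic with Hessian $\rho(1+s)\mathcal I$. Hence (3.1) gives

$$Q_k(X)-Q_k(X^{k+1})\ge\Big(\frac\rho2-C_{\mathcal M}\|N\|\Big)\|X-X^{k+1}\|^2\qquad(X\in\mathcal M).$$

For all sufficiently large $\rho$, the point $X^{k+1}$ is thus the unique global minimizer in step 1.

*The residual.* In the coordinates $(\xi,w)$, the $\xi$-gradient of $f-\langle Z^k,\cdot\rangle$ at $X^k$ is $wz_k-\xi_k$. Its modulus is at least $w-w^2\ge w/2$. The parametrization has a bounded derivative on $\{|\xi|^2+w^2\le1/2\}$, so $r_k\ge cw$ for an absolute constant $c>0$.

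At a cluster point $X^*$ we have $0<|\xi^*|\le w^2$. Thus $g$ is differentiable there, and its gradient has $\zeta$-coordinate $2\xi^*/|\xi^*|$. The $\xi$-gradient of $F$ on $\mathcal M$ equals $(2w-|\xi^*|)\xi^*/|\xi^*|\ne0$. Hence $X^*$ is not a KKT point. $\square$

The term $1/\rho$ in (5.15) is therefore of the right order. Since the example is semialgebraic, it also shows that the hypothesis $\rho_k\to\infty$ in Theorem 5.6(c) cannot be replaced by the hypothesis that the penalty is large.

## 7. Conclusions

On a compact submanifold, the KKT property of the cluster points of MIALM does not require accurate subproblem solutions. Under Assumption 4.1, one sweep followed by the classical multiplier step suffices when the penalty follows the additive rule (4.3) or one of the schedules in Theorem 5.6. This proves global subsequential convergence of MADMM and SOC with such penalties, under the conditions of Corollary 6.1. The corresponding statement for large constant penalties is false on general compact submanifolds.

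The counterexample uses special starting points. It does not decide whether a large constant penalty suffices for almost all starting points, or for $\ell_1$-regularized problems on the Stiefel manifold.
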